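# Near-optimal sparse factorizations of the Personalized PageRank matrix

Claude

*Autonomous unpublished manuscript*

## Abstract

Personalized PageRank (PPR) ranks the nodes of a graph from the viewpoint of each of its $n$ nodes. The resulting $n\times n$ matrix is often too large to store. Vial and Subramanian showed that, on certain sparse random graphs and for restart probability $\alpha$ of order $1/\log n$, subquadratically many values approximate all of its rows in $l_1$.

We study the worst case of this problem, approximating the matrix by a product of two sparse matrices. For every weighted directed graph with $m$ edges and every $\alpha\in(0,1)$, factors with $\tilde O(n\sqrt m)$ nonzero entries achieve any fixed $l_1$ error in each row, and any fixed relative error in each entry above $1/n$. This existence result does not depend on $\alpha$, so it also covers the absorption probabilities of arbitrary Markov chains. For unweighted simple undirected graphs of any density, we compute factors with $\tilde O(n^{5/3})$ entries and row error $\epsilon+2\alpha$, for fixed $\epsilon$, in expected time $\tilde O(n^{5/3}/\alpha)$. For small constant error, both sizes are optimal up to logarithmic factors: the first for all $\alpha\le 1/2$, and the second for $\alpha$ of order $1/\log n$.

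## 1 Introduction

A basic task in network analysis is to score how relevant one node is to another. Personalized PageRank (PPR) does this with a random walk that starts at $v$ and stops with probability $\alpha$ at each step. The score $\pi_v(z)$ is the probability of stopping at $z$. A recommendation or search system may need the score of any pair, but it cannot afford a table of $n^2$ scores.

Vial and Subramanian [13] asked how much of this table is really needed. They considered sparse random graphs in which a sublinear set of nodes receives a constant fraction of the edges, and took $\alpha$ of order $1/\log n$. In that setting most PPR vectors are close to combinations of a few hub vectors. Hence $O(n^c)$ values give $l_1$ error $\epsilon$ in every row, with an exponent $c\in(3/2,2)$ that tends to $2$ as $\epsilon\to0$. They proposed relative error and other graph models as further questions.

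Here we consider arbitrary graphs. We show that nonnegative schemes with few hubs can then save only a polylogarithmic factor. We therefore allow many hubs and count the nonzero coefficients. For small constant error, we determine the worst-case count up to logarithmic factors.

| Graphs | Restart probability | Nonzero coefficients |
|---|---|---|
| weighted, directed, $m$ edges | any $\alpha\in(0,1/2]$ | $\tilde\Theta(n\sqrt m)$ |
| unweighted, simple, undirected | $\alpha=\Theta(1/\log n)$ | $\tilde\Theta(n^{5/3})$ |

The first upper bound is our main result, and it also controls the relative error of entries above $1/n$. Bidirectional estimators [11] give such a bound when walks are short, but lose a factor $\alpha^{-1/2}$. We remove all dependence on $\alpha$ by using segments of sampled walks as hubs. The second upper bound comes with an algorithm that, on dense graphs and for the stated $\alpha$, reads a vanishing fraction of the edges.

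Section 2 gives definitions and Section 3 reviews earlier work. Section 4 contains the main result and the lower bounds. Section 5 presents the algorithm, and Section 6 concludes.

## 2 Preliminaries

We write $\mathrm{nnz}(X)$ for the number of nonzero entries of a matrix $X$, and $\|X\|_\infty$ for the largest $l_1$ norm of a row. Constants in $O(\cdot)$ and $\Omega(\cdot)$ are absolute, and a tilde hides only powers of $\log n$. Throughout, $n$ exceeds a sufficiently large absolute constant and $K=\lceil48\log n\rceil$.

We use one consequence of Bernstein's inequality repeatedly. If $X$ is a sum of independent random variables with values in $[0,c]$, then for $\eta\in(0,1]$ and $b>0$,

$$
\mathbb P\big[|X-\mathbb EX|>\eta(\mathbb EX+b)\big]\le2\exp\left(-\frac{\eta^2b}{3c}\right).\tag{1}
$$

### 2.1 Graphs

A *weighted directed graph* on $V=\{1,\dots,n\}$ is given by a row stochastic matrix $P$. Its edges are the $m\ge n$ nonzero entries of $P$, and loops are allowed. The graph is *unweighted* if $P(x,y)=1/D_x$ on every edge, where $D_x$ is the number of out-neighbors of $x$.

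An unweighted graph is *Eulerian* if each $x$ also has $D_x$ in-neighbors. Simple undirected graphs without isolated nodes are Eulerian.

### 2.2 Personalized PageRank (PPR)

Fix $\alpha\in(0,1)$. At each of its positions, including the first, a *walk* stops with probability $\alpha$. Otherwise it moves according to $P$.

**Definition 1.** The PPR vector $\pi_v$ is the law of the last node of a walk from $v$. The PPR matrix $\Pi$ has rows $\pi_v$.

Let $G(v,y)$ be the expected number of visits to $y$ by a walk from $v$. Then

$$
\Pi=\alpha G,\qquad G=I+(1-\alpha)PG=I+(1-\alpha)GP.\tag{2}
$$

### 2.3 Factorizations and their size

**Definition 2.** A *factorization* is a pair of real matrices $A\in\mathbb R^{n\times r}$ and $B\in\mathbb R^{r\times n}$, with $r$ arbitrary. Its *size* is $\mathrm{nnz}(A)+\mathrm{nnz}(B)$ and its *error* is $\|\Pi-AB\|_\infty$. It is *$(\epsilon,\delta)$-accurate* if

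$$
|(AB)(v,z)-\pi_v(z)|\le\epsilon(\pi_v(z)+\delta)\qquad\forall\ v,z\in V.
$$

We call the $r$ inner indices *hubs*. A source $v$ stores its row of $A$, a target $z$ stores its column of $B$, and their inner product estimates $\pi_v(z)$. The graph is not needed to answer a query.

An $(\epsilon,1/n)$-accurate factorization has error at most $2\epsilon$. It also has relative error at most $2\epsilon$ on every entry of size at least $1/n$.

The estimate analyzed in [13] is a factorization, and its error is measured in the same norm. Indeed, a sparse matrix $S$ plus a matrix of rank $r$ can be written as a product of size at most $n+\mathrm{nnz}(S)+2rn$.

## 3 Related work

The closest papers are [13], on the size of a description of $\Pi$, and [11, 4], on estimating its entries.

Jeh and Widom [9] wrote each PPR vector as a nonnegative partial vector plus a nonnegative combination of the PPR vectors of chosen nodes. Vial and Subramanian [13] analyzed this scheme on the directed configuration model, charging $n$ values for each chosen node. Claim 1 below shows that their polynomial saving does not extend to all sparse graphs under that accounting.

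Lofgren, Banerjee and Goel [11] combined sampled walks with the backward push method of Andersen et al. [2]. Their estimate is an inner product. Storing its two vectors for all nodes gives, for fixed $\epsilon$, an $(\epsilon,\delta)$-accurate factorization of size $\tilde O(\sqrt{mn/(\alpha\delta)})$. Thus, when $1/\alpha$ is polylogarithmic, the bound in our Theorem 1 follows from their method up to logarithmic factors. At $\delta=1/n$, their bound gives no saving once $\alpha\le m/n^2$. The new content of Theorem 1 is its independence of $\alpha$.

Bertram, Jensen, Thorup, Wang and Yan [5], and Bertram and Jensen [4], determined the query complexity of PPR estimation for constant $\alpha$. With adjacency tests and degree-sorted neighbor lists, they estimate one entry in average time $\tilde O(\delta^{-2/3})$. Our algorithm borrows from [4] the idea of splitting walks by the degree of their penultimate node. Their estimators inspect the graph after the pair is known, whereas a factorization must be fixed in advance. The distinction matters: their $\delta^{-2/3}$ bound holds on dense directed graphs, where we show that factorizations need nearly quadratic size.

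More broadly, Fogaras et al. [7] and Sarlós et al. [12] gave upper and lower bounds for PPR databases. Bahmani, Chowdhury and Goel [3] stored whole walks from every node, as we do. Our factorizations are an analogue of the 2-hop labels of Cohen et al. [6]. For exact distances, such labels can need total size $n^{2-o(1)}$ even on sparse graphs [10]. Our proofs also use standard tools: an entropy bound on the variation of a martingale, Khas'minskii's tail argument, and Warren's bound on sign patterns [14].

## 4 Factorization analysis

We first explain why the number of hubs cannot be kept small. We then state the main result and the lower bounds.

### 4.1 Limits of schemes with few hubs

**Claim 1.** For infinitely many $n$, there is an unweighted directed graph with out-degrees at most $2$ that has the following property for all $\alpha\le1/\log n$. If $S\ge0$, if $L$ is a sum of $r$ nonnegative rank-one matrices, and if $\|\Pi-S-L\|_\infty\le1/50$, then

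$$
\mathrm{nnz}(S)+rn=\Omega(n^2/\log^2n).
$$

*Proof.* See Appendix C.1. ∎

This covers the scheme of [9, 13] for every choice of hubs, even if truncated partial vectors are stored as well.

### 4.2 Main result

The key lemma trades the size of one factor against that of the other.

**Lemma 1.** Consider any weighted directed graph and any $\alpha\in(0,1)$. Let $\epsilon\in[1/n,1)$, $\delta\in[n^{-2},1]$ and $\theta\ge n^{-3}$. There is a nonnegative $(\epsilon,\delta)$-accurate factorization with

$$
\mathrm{nnz}(A)=O\left(n+\frac{n\theta\log^5n}{\epsilon^4\delta}\right),\qquad
\mathrm{nnz}(B)=O\left(\Big(n+\frac m\theta\Big)\log n\right).
$$

Appendices A and B contain the proof, which has four steps.

1. Cap the entries of $\Pi$ at $\theta$. The excess is sparse, and the capped matrix equals $GR$ for a sparse nonnegative $R$.
2. Sample $K$ walks from every node, and spread the entries of $R$ over these walks as tokens. No walk receives much mass for any one target.
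3. Express the capped row of a source as a weighted sum of tokens. Along a reversed walk, the weights form a martingale. An entropy bound limits their changes, however long the walk is.
4. Let each source keep a random sample of the segments on which its weights are nearly constant.

Balancing the two factors gives the theorem.

**Theorem 1.** For every weighted directed graph, all $\alpha,\epsilon\in(0,1)$, and every $\delta\in[n^{-2},1]$, there is a nonnegative $(\epsilon,\delta)$-accurate factorization of size

$$
O\left(\epsilon^{-2}\sqrt{mn/\delta}\,\log^3n\right).
$$

In particular, there is one with error at most $\epsilon$ and size $O(\epsilon^{-2}n\sqrt m\log^3n)$.

*Proof.* See Appendix C.2. ∎

For $m=O(n)$, as in [13], the exponent is $3/2$ for every fixed $\epsilon$. If $P$ is an absorbing Markov chain, then $\Pi$ converges to its matrix of absorption probabilities as $\alpha\to0$. Applying the theorem with $\epsilon/2$ and a sufficiently small $\alpha$ gives the same bounds for that matrix.

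### 4.3 Lower bounds

The following bounds allow entries of either sign and of unlimited precision.

**Theorem 2.** Let $\alpha\in(0,1/2]$ and $\epsilon_0=1/4000$.

(a) For $n\le m\le n^2$, there is an unweighted directed graph with $n$ nodes and at most $2m$ edges on which every factorization with error at most $\epsilon_0$ has size $\Omega(n\sqrt m/\log n)$.

(b) If $\alpha\ge n^{-1/3}$, there is a simple undirected graph with $n$ nodes on which every factorization with error at most $\epsilon_0$ has size $\Omega(\alpha^{1/3}n^{5/3}/\log n)$.

(c) There is a simple undirected graph with $n$ nodes on which every factorization with error at most $\alpha/400$ has size $\Omega(n^2/\log n)$.

*Proof.* See Appendix C.3. ∎

Part (a) matches Theorem 1 at $\delta=1/n$. We next give an algorithm that matches part (b).

## 5 Algorithms

### 5.1 Algorithm to factorize $\Pi$ on Eulerian graphs

Assume that the graph is unweighted and Eulerian, and is given by arrays of in-neighbors and out-neighbors. Set

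$$
\tau=(n/\epsilon^2)^{1/3},\qquad k=\lceil64K\tau^2\rceil.
$$

Call $x$ *light* if $D_x\le\tau$, and *heavy* otherwise. Write $P=P_L+P_H$, where the two terms contain the light and heavy rows. By (2),

$$
\Pi=\alpha I+(1-\alpha)(\Pi P_L+\Pi P_H).\tag{3}
$$

The algorithm has four stages.

1. Start with $S=0$ and $R=P_L$. While some $R(x,z)>2/\tau$, *push* that entry: let $u=R(x,z)-1/\tau$, set $R(x,z)=1/\tau$, add $\alpha u$ to $S(x,z)$, and add $(1-\alpha)P(y,x)u$ to $R(y,z)$ for each in-neighbor $y$ of $x$.
2. Run $K$ walks from each node. Let $\hat\rho_x$ be the number that stop at $x$, divided by $K$.
3. For each heavy $x$, draw $k_x=\lceil k(1+\hat\rho_x)\rceil$ independent uniform out-neighbors. Let row $x$ of $\hat P_H$ be their empirical distribution. Its other rows are zero.
4. Run $k$ new walks from each node, and let the rows of $\hat\Pi$ be their empirical endpoint distributions. Return

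$$
A=\begin{bmatrix}I&\hat\Pi\end{bmatrix},\qquad
B=\begin{bmatrix}\alpha I+(1-\alpha)S\\(1-\alpha)(R+\hat P_H)\end{bmatrix}.
$$

**Theorem 3.** Consider any unweighted Eulerian graph and any $\alpha,\epsilon\in(0,1)$. The algorithm returns a nonnegative factorization of size $O(\epsilon^{-4/3}n^{5/3}\log n)$, whose error is at most $\epsilon+2\alpha$ with probability $1-O(1/n)$. With unit-cost arithmetic and sampling, its expected running time is $O(\alpha^{-1}\epsilon^{-4/3}n^{5/3}\log n)$.

*Proof.* See Appendix C.4. ∎

### 5.2 Comments on assumptions

Take $\alpha=\Theta(1/\log n)$, as in [13], and any fixed error at most $\epsilon_0$. Theorems 2(b) and 3 show that both the size and the construction time are $\tilde\Theta(n^{5/3})$ in the worst case over simple undirected graphs.

By Theorem 2(c), an error term proportional to $\alpha$ is unavoidable at this size. By Theorem 2(a), the Eulerian assumption cannot be dropped.

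## 6 Conclusions

We have determined, up to logarithmic factors and in the ranges stated above, the worst-case size of a two-factor approximation of all PPR vectors. On sparse graphs, a polynomial saving requires no assumption on randomness, degrees or the restart probability.

Three questions remain. Theorem 1 is an existence result, and we do not know how to find its factors in time close to their size when $\alpha$ is very small. Our bounds for undirected graphs differ by a factor $\alpha^{1/3}$, which matters for polynomially small $\alpha$. Finally, we have not determined the optimal dependence on $\epsilon$.

---

**Organization of the appendices.** Appendix A derives Lemma 1 from three further lemmas, which are proved in Appendix B. Appendix C proves Claim 1 and the theorems.

## A Lemma 1 proof outline

Set $\eta=\epsilon/5$ and $\kappa=\eta\delta/n$. Define

$$
g(y)=\sum_{w\in V}G(w,y),\qquad u_v(y)=\frac{G(v,y)}{g(y)}+\kappa.
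$$

Note that $g(y)\ge G(y,y)\ge1$. If one walk is run from every node, $u_v(y)-\kappa$ is the share of the expected visits to $y$ that is due to $v$.

### A.1 Capping the entries (Step 1)

Let $F(v,z)=\min\{\pi_v(z),\theta\}$, $S=\Pi-F$, and $R=(I-(1-\alpha)P)F$.

**Lemma 2.** We have $F=GR$ and $0\le R\le\theta$ entrywise. Moreover, $\mathrm{nnz}(S)\le n/\theta$ and $\mathrm{nnz}(R)\le n+m/\theta$.

*Proof.* See Appendix B.1. ∎

### A.2 Placing tokens on walks (Step 2)

The *pool* consists of $K$ independent walks from each node. A *position* is a walk in the pool together with one of its time indices. A *token* has a position, a target $z\in V$, and a positive mass.

**Lemma 3.** With probability $1-O(1/n)$, the pool admits a set of at most $n+2m/\theta$ tokens such that:

(i) for all $y,z$, the tokens with target $z$ that lie on visits to $y$ have total mass $g(y)R(y,z)$;

(ii) on each walk, the tokens with any one target have total mass at most $2K\theta$.

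*Proof.* See Appendix B.2. ∎

### A.3 Cutting walks into pieces (Step 3)

Fix a source $v$ and read a walk backward. Open a *$v$-piece* at its last position. The *height* $h_I$ of a piece $I$ is the value of $u_v$ at the position where it was opened. Open the next piece at the first position where $u_v$ leaves $[h_I/(1+\eta),(1+\eta)h_I]$, and continue in this way. The $v$-pieces partition the walk into intervals.

**Lemma 4.** For each $v$, the expected sum of the heights of all $v$-pieces in the pool is $O(K\eta^{-2}\log n)$.

*Proof.* See Appendix B.3. ∎

By Lemmas 3 and 4 and Markov's inequality, we may fix a pool and tokens as in Lemma 3 for which

$$
\sum_{v\in V}\ \sum_{v\text{-pieces }I}h_I=O(n\eta^{-2}\log^2n).\tag{4}
$$

### A.4 Sampling pieces (Step 4)

For a set $I$ of positions, let $r(I,z)$ be the mass of its tokens with target $z$. By Lemma 3(i), weighting these tokens by $u_v$ and summing over the pool gives

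$$
F'(v,z):=\sum_yu_v(y)g(y)R(y,z)=F(v,z)+\kappa\sum_wF(w,z).
$$

Hence $F\le F'\le F+\eta\delta$ entrywise. Define

$$
\bar F(v,z)=\sum_{v\text{-pieces }I}h_I\,r(I,z).
$$

The definition of a piece gives $|\bar F-F'|\le\eta F'$, and therefore

$$
|\bar F-F|\le\eta F+2\eta\delta.\tag{5}
$$

Let $\lambda=2K^2\theta/(\eta^2\delta)$. For each source $v$ and each walk, draw an independent uniform $\xi\in[0,1)$. Keep the $v$-pieces $I$ of that walk for which $\xi<\lambda h_I$. Set

$$
\hat F(v,z)=\sum_{\text{kept }v\text{-pieces }I}\max\{h_I,1/\lambda\}\,r(I,z).
$$

Then $\mathbb E\hat F=\bar F$.

Fix $v$ and $z$. Pieces of height at least $1/\lambda$ contribute a deterministic amount. The contributions of the other pieces are independent between walks. By Lemma 3(ii), each walk contributes at most $2K\theta/\lambda=\eta^2\delta/K$ through them. Thus (1) gives

$$
|\hat F(v,z)-\bar F(v,z)|\le\eta(\bar F(v,z)+\delta)\tag{6}
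$$

except with probability $2e^{-K/3}\le2n^{-16}$.

The expected number of kept pieces is at most $\lambda$ times the sum in (4). We may therefore fix an outcome in which (6) holds for all pairs and the number of kept pieces is

$$
O\left(\frac{n\theta\log^4n}{\epsilon^4\delta}\right).\tag{7}
$$

Since $\bar F\le2F+2\delta$, equations (5) and (6) imply

$$
|\hat F-F|\le5\eta(F+\delta)\le\epsilon(\Pi+\delta).\tag{8}
$$

### A.5 Completing the proof of Lemma 1

Pieces depend on the source, so we express them through a common family of hubs. On each walk, list in order the positions that carry a token. Take the dyadic intervals of these lists as hubs.

There are $n^{O(1)}$ tokens, regardless of the lengths of the walks. Each token therefore belongs to $O(\log n)$ hubs. Likewise, the token-carrying positions of any piece form a disjoint union of $O(\log n)$ hubs.

For a hub $J$, put $B'(J,z)=r(J,z)$. Put $A'(v,J)=\max\{h_I,1/\lambda\}$ if $J$ occurs in the decomposition of a kept $v$-piece $I$, and zero otherwise. Then $A'B'=\hat F$. Finally, let

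$$
A=\begin{bmatrix}I&A'\end{bmatrix},\qquad B=\begin{bmatrix}S\\B'\end{bmatrix}.
$$

We have $AB-\Pi=\hat F-F$, so (8) gives the accuracy. The size bounds follow from (7) and Lemmas 2 and 3. ∎

## B Lemma 1 proof details

### B.1 Proof of Lemma 2

The identity $F=GR$ follows from (2). The entries of $(1-\alpha)PF$ are at most $\theta$. They are also at most those of $(1-\alpha)P\Pi\le\Pi$. Hence $(1-\alpha)PF\le F$, which gives $0\le R\le F\le\theta$.

Each row of $\Pi$ has at most $1/\theta$ entries exceeding $\theta$. This bounds $\mathrm{nnz}(S)$.

Suppose $x\ne z$ and $\pi_y(z)\le\theta$ for every out-neighbor $y$ of $x$. Then

$$
\pi_x(z)=(1-\alpha)\sum_yP(x,y)F(y,z)\le\theta,
$$

so $R(x,z)=0$. Every nonzero off-diagonal entry $R(x,z)$ can thus be charged to an edge $(x,y)$ with $\pi_y(z)>\theta$. Each edge is charged at most $1/\theta$ times. ∎

### B.2 Proof of Lemma 3

We first show that the pool visits every node often enough. A walk from $v$ reaches $y$ with probability $G(v,y)/G(y,y)$. Given that it does, its number of visits is geometric with mean $\mu=G(y,y)$. This number is at least $\mu/2$ with probability

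$$
(1-1/\mu)^{\lceil\mu/2\rceil-1}\ge1/2.
$$

The number of walks with at least $\mu/2$ visits to $y$ is therefore a sum of independent indicators with mean at least $Kg(y)/(2\mu)\ge K/2$. By Chernoff's bound, it is at least half its mean except with probability $e^{-K/16}\le n^{-3}$. Writing $N(y)$ for the total number of visits to $y$, we obtain

$$
N(y)\ge Kg(y)/8\qquad\forall\ y\tag{9}
$$

with probability at least $1-n^{-2}$.

Next, fix $z$, and let $\Sigma=\sum_tR(X_t,z)$ for a walk $X$. From any starting node $x$, its mean is $F(x,z)\le\theta$. Thus $\Sigma>2\theta$ with probability at most $1/2$. When the partial sum first exceeds $2\theta$, it is at most $3\theta$. The remainder of the walk, if there is one, is a new walk. By induction,

$$
\mathbb P[\Sigma>3j\theta]\le2^{-j}\qquad\forall\ j\in\mathbb N.
$$

Except with probability $Kn^22^{-K}=O(1/n)$, every walk in the pool and every $z$ therefore satisfy

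$$
\sum_tR(X_t,z)\le3K\theta.\tag{10}
$$

Fix a pool satisfying (9) and (10). For each nonzero $R(y,z)$, split the mass $g(y)R(y,z)$ into $\lceil g(y)R(y,z)/\theta\rceil$ equal tokens with target $z$. Place each token independently on a uniformly chosen visit to $y$. This gives (i). Since

$$
\sum_{y,z}g(y)R(y,z)=\sum_{v,z}F(v,z)\le n,
$$

there are at most $\mathrm{nnz}(R)+n/\theta\le n+2m/\theta$ tokens.

The expected mass with target $z$ on a given walk $X$ is

$$
\sum_t\frac{g(X_t)R(X_t,z)}{N(X_t)}\le\frac8K\cdot3K\theta=24\theta.
$$

Each token has mass at most $\theta$. Apply (1) with relative parameter $1$ and $b=K\theta$. The mass is at most $(48+K)\theta\le2K\theta$, except with probability $2n^{-16}$. A union bound over walks and targets shows that some placement satisfies (ii). ∎

### B.3 Proof of Lemma 4

It suffices to consider one walk with a uniformly chosen starting node and then multiply by $Kn$.

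Add an absorbing state $\partial_w$ for each $w\in V$. Let $Y$ be the Markov chain with initial law $\alpha g/n$ and transitions

$$
\mathbb P[y\to x]=\frac{(1-\alpha)g(x)P(x,y)}{g(y)},\qquad
\mathbb P[y\to\partial_y]=\frac1{g(y)}.
$$

These are probabilities because $g=\mathbf 1^{\mathsf T}+(1-\alpha)gP$. The probability that $Y$ follows $x_l,\dots,x_0,\partial_{x_0}$ telescopes to

$$
\frac\alpha n(1-\alpha)^l\prod_{i=1}^lP(x_{i-1},x_i).
$$

Thus $Y$, up to absorption, is the reversed walk.

Set $u_v(\partial_w)=1(w=v)+\kappa$ and $M_i=u_v(Y_i)$. The identity $G=I+(1-\alpha)GP$ says that $M$ is a martingale. It takes values in $[\kappa,2]$, and its mean is $1/n+\kappa\le2/n$.

Let $\varphi(a)=a\log(a/\kappa)$, which is nonnegative on $[\kappa,2]$. From $\log s\ge2(1-s^{-1/2})$ we get

$$
\varphi(b)-\varphi(a)-\varphi'(a)(b-a)=b\log(b/a)-b+a\ge(\sqrt b-\sqrt a)^2.
$$

Let $0=\sigma_0\le\sigma_1\le\cdots$ be the times at which pieces are opened. Once there are no more pieces, let $\sigma_j$ be the absorption time. These are stopping times. Optional stopping removes the linear term above, and summing gives

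$$
\mathbb E\sum_{j\ge1}\Big(\sqrt{M_{\sigma_j}}-\sqrt{M_{\sigma_{j-1}}}\Big)^2
\le\mathbb E\varphi(M_\infty)\le\frac2n\log\frac2\kappa.
$$

If a piece is opened at $\sigma_j$ with $j\ge1$, the two values in the $j$-th summand differ by a factor greater than $1+\eta$. That summand is then at least $\eta^2M_{\sigma_j}/16$. The expected sum of the heights is consequently at most

$$
\frac2n\left(1+\frac{16}{\eta^2}\log\frac2\kappa\right).
$$

Since $\log(2/\kappa)=O(\log n)$, the lemma follows. ∎

## C Other proofs

### C.1 Proof of Claim 1

Let $N=2^t$. The nodes are triples $(i,u,c)$ with $0\le i\le t$, $u\in\{0,1\}^t$ and $c\in\{0,1\}$. Thus $n=2(t+1)N$. From a node with $i<t$, the walk draws a uniform bit $b$, adds $u_{i+1}b$ to $c$ modulo $2$, replaces $u_{i+1}$ by $b$, and increases $i$ by one. Nodes with $i=t$ have a loop.

Consider the block of $\Pi$ with rows $(0,u,0)$ and columns $(t,w,c)$. Call an entry *good* if $c=\langle u,w\rangle$ modulo $2$, and *bad* otherwise. Bad entries are zero. For large $t$, each of the $N^2$ good entries equals $(1-\alpha)^t/N\ge1/(5N)$.

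The matrix $(-1)^{c+\langle u,w\rangle}$ has orthogonal rows and spectral norm $\sqrt{2N}$. In a combinatorial rectangle of area $a$, the numbers of good and bad entries therefore differ by at most $\sqrt{2Na}$ (Lindsey's lemma). If $a\ge8N$, there are at most three times as many good entries as bad ones.

On this block, write each rank-one term of $L$ as

$$
pq^{\mathsf T}=\int_0^\infty\!\!\int_0^\infty 1_{\{p>a\}}1_{\{q>b\}}^{\mathsf T}\,da\,db,\qquad p,q\ge0.
$$

After sorting $p$ and $q$ in decreasing order, all rectangles of area below $8N$ in this integral lie in $\{(i,j):ij<8N\}$. This set has $O(N\log N)=O(n)$ entries. Let $E$ be the union of these $r$ sets and the support of $S$ in the block. Then $|E|\le\mathrm{nnz}(S)+O(rn)$.

Since $S\ge0$, the mass of $L$ on bad entries is at most $N/50$. Only large rectangles contribute outside $E$, so the mass of $L$ on good entries outside $E$ is at most $3N/50$. The error bound now gives

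$$
\frac{N^2-|E|}{5N}\le\frac{4N}{50}.
$$

Hence $|E|\ge3N^2/5=\Omega(n^2/\log^2n)$. ∎

### C.2 Proof of Theorem 1

If $\epsilon<n^{-1/2}$, the claimed size exceeds $n^2$, and we take $A=I$ and $B=\Pi$. Otherwise, apply Lemma 1 with

$$
\theta=\frac{\epsilon^2}{\log^2n}\sqrt{\frac{m\delta}{n}}\ge n^{-3}.
$$

Since $\sqrt{mn/\delta}\ge n$, both factors have the claimed size. For the last assertion, take $\delta=1/n$ and replace $\epsilon$ by $\epsilon/2$. ∎

### C.3 Proof of Theorem 2

All three parts use one counting argument. We need Warren's bound [14] in the following form (see [1]): if $q\ge\ell$, then $q$ real polynomials of degree at most $2$ in $\ell$ variables have at most $(16eq/\ell)^\ell$ sign patterns in $\{-,0,+\}^q$.

**Lemma 5.** Let $N$ be sufficiently large, let $\beta>0$, and let $\mathcal X$ contain at least half of the matrices in $\{0,1\}^{N\times N}$. Fix disjoint node sets $U_i$ and $T_{j,b}$, for $i,j\le N$ and $b\in\{0,1\}$, each of size $s$. Suppose each $x\in\mathcal X$ has a graph and a matrix $M$ such that, for all $i,j$ and $v\in U_i$,

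$$
\|\pi_v-M(v,\cdot)\|_1\le\frac\beta{100},\qquad
M(v,z)-M(v,z')\ge\frac\beta{Ns}\quad\forall\ z\in T_{j,x_{ij}},\ z'\in T_{j,1-x_{ij}}.
$$

Then, on one of these graphs, every factorization with error at most $\beta/100$ has size $\Omega(N^2s/\log N)$.

*Proof.* Suppose every graph has such a factorization of size at most $Z$. Fix $x$, and choose one node independently and uniformly from each of the $3N$ sets.

The chosen rows of $A$ and columns of $B$ have at most $Z/s$ nonzero entries in expectation. The sum of $|AB-M|$ over the chosen submatrix has expectation at most $N\beta/(50s)$. By Markov's inequality, some choice has at most $\ell=\lceil3Z/s\rceil$ nonzero entries and total deviation at most $3N\beta/(50s)$.

Guess $x_{ij}$ by comparing the entries of $AB$ in the chosen row of $U_i$ and the chosen columns of $T_{j,0}$ and $T_{j,1}$. Each wrong guess or tie accounts for deviation at least $\beta/(Ns)$. Hence at most $0.06N^2$ guesses fail.

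If $\ell>N^2$, we are done. Otherwise, relabel the hubs in use by $1,\dots,\ell$. There are at most $(3N\ell+1)^\ell$ supports for the chosen rows and columns. Given the support, the guesses are determined by the signs of $N^2$ quadratic polynomials in $\ell$ variables. There are thus $N^{O(\ell)}$ possible matrices of guesses.

A Hamming ball of radius $0.06N^2$ contains at most $2^{N^2/3}$ binary matrices. Therefore $2^{N^2-1}\le N^{O(\ell)}2^{N^2/3}$, which gives $\ell=\Omega(N^2/\log N)$. ∎

**Part (a).** Take $N=\lfloor\sqrt m/6\rfloor$ and $s=\lfloor n/(6N)\rfloor$, and allow all $x$. Add nodes $c_i$ and $c_{j,b}$. Each node of $U_i$ points to $c_i$. The node $c_i$ points to $c_{j,x_{ij}}$ for every $j$, and $c_{j,b}$ points to every node of $T_{j,b}$. All remaining nodes have a loop.

There are at most $n+N^2+2Ns\le2m$ edges. For $v\in U_i$, the vector $\pi_v$ equals $(1-\alpha)^3/(Ns)$ on $T_{j,x_{ij}}$ and zero on $T_{j,1-x_{ij}}$. Apply Lemma 5 with $M=\Pi$ and $\beta=1/8$.

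**Part (b).** Allow all $x$, and set

$$
N=\left\lfloor\frac{(\alpha n^2)^{1/3}}{200}\right\rfloor,\qquad
s=\left\lfloor\frac n{8N}\right\rfloor,\qquad
a=\left\lceil\frac{8000N}{\alpha s}\right\rceil.
$$

For large $n$, we have $a\le s\le N$.

Join each $U_i$ to a new center $c_i$. Join each $T_{j,b}$ completely to its own set of $a$ new nodes, called *ports*. For all $i,j$, add a *link* between $c_i$ and port number $i\bmod a$ of $T_{j,x_{ij}}$. This uses at most $6Ns\le3n/4$ nodes. The remaining nodes form a separate path.

A port has degree at least $s$ and at most $2N/a\le\alpha s/4000$ links. A step from a port thus follows a link with probability at most $\alpha/4000$. A walk has $1/\alpha$ positions in expectation, so it ever takes such a step with probability at most $1/4000$.

Let $M(v,z)$ be the probability of stopping at $z$ without taking such a step. Then $\|\pi_v-M(v,\cdot)\|_1\le1/4000$. For $v\in U_i$, the row $M(v,\cdot)$ vanishes on $T_{j,1-x_{ij}}$.

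The walk from $v\in U_i$ reaches a port of $T_{j,x_{ij}}$ in two steps with probability $(1-\alpha)^2/(N+s)\ge1/(8N)$. From any of these ports, it moves into $T_{j,x_{ij}}$ with probability at least $q=(1-\alpha)(1-\alpha/4000)$. It therefore stops in that set, without using another link, with probability at least

$$
\frac{q\alpha}{1-q(1-\alpha)}\ge\frac15.
$$

By symmetry, the stopping node is uniform in the set. Hence $M(v,z)\ge1/(40Ns)$ on $T_{j,x_{ij}}$. Lemma 5 with $\beta=1/40$ gives size $\Omega(nN/\log n)$, as required.

**Part (c).** Take $N=\lfloor n/5\rfloor$ and $s=1$. Form a bipartite graph with left nodes $(i,a)$ and right nodes $(j,b)'$, where $a,b\in\{0,1\}$. Join them when $a+b=x_{ij}$ modulo $2$. The remaining nodes form a separate path. Set $U_i=\{(i,0)\}$ and $T_{j,b}=\{(j,b)'\}$.

Let $X_{ij}=(-1)^{x_{ij}}$. By the standard bound for random sign matrices, at least half of all $x$ satisfy $\|X\|_2\le C\sqrt N$ for an absolute constant $C$. Let these form $\mathcal X$.

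On functions that change sign when the second coordinate is flipped, $P$ acts as $N^{-1}\left[\begin{smallmatrix}0&X\\X^{\mathsf T}&0\end{smallmatrix}\right]$. Only odd powers connect the two sides. Expanding $\Pi=\alpha\sum_t(1-\alpha)^tP^t$ gives

$$
\pi_{(i,0)}((j,0)')-\pi_{(i,0)}((j,1)')=\alpha(1-\alpha)\left(\frac{X_{ij}}N+O(N^{-3/2})\right).
$$

Lemma 5 applies with $M=\Pi$ and $\beta=\alpha/4$. ∎

### C.4 Proof of Theorem 3

**Size and time.** By (2), every push preserves

$$
\Pi P_L=S+\Pi R,\qquad S,R\ge0.\tag{11}
$$

The degree vector is stationary because the graph is Eulerian. Multiplying (11) by it on the left and by $\mathbf 1$ on the right gives

$$
\sum_{x,z}D_x\big(S(x,z)+R(x,z)\big)=\sum_{x\text{ light}}D_x\le n\tau.\tag{12}
$$

With hash tables and a queue of large entries, a push at $(x,z)$ takes expected time $O(D_x)$. It increases $D_xS(x,z)$ by at least $\alpha D_x/\tau$. Stage 1 therefore takes expected time $O(n\tau^2/\alpha)$.

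Once an entry of $R$ has been pushed, it stays at least $1/\tau$. By (12), the sum of $D_x$ over distinct pushed entries $(x,z)$ is at most $n\tau^2$. The same mechanism bounds the support of $l_1$-regularized PageRank [8]. Since $R$ starts with at most $n\tau$ nonzero entries, we get $\mathrm{nnz}(S)+\mathrm{nnz}(R)=O(n\tau^2)$.

We have $\sum_x\hat\rho_x=n$, so $\sum_xk_x\le3nk$. The other stages thus create $O(nk)$ entries in expected time $O(nk/\alpha)$. This proves the size and time bounds.

**Error.** Let $\rho_x=\sum_v\pi_v(x)$. Apply (1) with $\eta=1/2$, first with $b=2$ and then with $b=1/\tau$. With probability $1-O(1/n)$,

$$
1+\hat\rho_x\ge\rho_x/2\quad\forall\ x,\qquad
\hat P_H(x,z)\le2/\tau\quad\forall\ x,z.\tag{13}
$$

Fix $v$, and split the restriction of $\pi_v$ to heavy nodes as $f+f'$. Here $f$ counts walks that stop at their first heavy position, so $\|f\|_1\le\alpha$. Every walk counted by $f'$ takes a step from its first heavy position. That step reaches any given node with probability at most $1/\tau$. By the Markov property,

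$$
f'(x)\le\frac1\tau\sum_y\pi_y(x)=\frac{\rho_x}\tau.
$$

Condition on an outcome of Stage 2 that satisfies the first part of (13). Then $(f'\hat P_H)(z)$ has mean $(f'P_H)(z)$. It is a sum of independent nonnegative terms, each at most $f'(x)/k_x\le2/(\tau k)$.

Apply (1) with $\eta=\epsilon/4$, $b=1/n$ and $c=4/(\tau k)$. Since $\tau^3=n/\epsilon^2$, the failure probability for each pair $(v,z)$ is at most $2e^{-K/3}$. Summing over $z$, and bounding the contribution of $f$ by $2\alpha$, we obtain

$$
\|\Pi(\hat P_H-P_H)\|_\infty\le2\alpha+\epsilon/2\tag{14}
$$

with probability $1-O(1/n)$.

Finally, condition on Stages 1–3, assuming (13), and let $W=R+\hat P_H$. Its entries are at most $4/\tau$. By (11) and $\hat P_H\mathbf 1=P_H\mathbf 1$, the rows of $\Pi W$ sum to at most $1$. Each entry of $\hat\Pi W$ is a sum of independent terms in $[0,4/(\tau k)]$. The same application of (1) gives

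$$
\|(\hat\Pi-\Pi)W\|_\infty\le\epsilon/2\tag{15}
$$

with probability $1-O(1/n)$. By (3) and (11),

$$
AB-\Pi=(1-\alpha)\big[(\hat\Pi-\Pi)W+\Pi(\hat P_H-P_H)\big].
$$

Equations (14) and (15) complete the proof. ∎
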